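# A single-loop maximum flow method for minimax biproportional apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Serafini and Simeone showed that a biproportional apportionment with least maximum absolute error from given rational quotas can be found in strongly polynomial time. They also gave a weakly polynomial algorithm for the maximum relative error. We obtain both results from one loop: find a most violated cut, and raise the error bound just enough to satisfy it. A short count shows that the loop ends within $14m^3$ rounds on a network with $m$ arcs. The count uses only the fact that capacities never decrease. Hence the relative error, for positive quotas, is also minimized in strongly polynomial time. The same proof covers $\ell_\infty$ projection onto the integer points of a flow polytope with finite integer data. As in the original work, rounding down counts as an arithmetic operation.

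**Key words:** biproportional apportionment, parametric maximum flow, min-max optimization, strongly polynomial algorithms.

## 1 Introduction

Several electoral systems fix the number of seats of each region and of each party, and then have to divide the seats of each party among the regions. One looks for a nonnegative integer matrix with prescribed row sums, column sums and zeros that reflects the votes. Balinski and Demange [1] treated this problem axiomatically. Another approach starts from fractional target quotas and minimizes the distance from them. Surveys are given in [9, 12].

Serafini and Simeone [14] measure the distance by the largest error in a single entry. Their main result is that the absolute error can be minimized in strongly polynomial time, also over the integer points of a general flow polytope, and the relative error in polynomial time. For the absolute error they proceed in three phases. A binary search isolates an interval on which the fractional capacities are linear. Newton's method, applied to a convex function with few slopes, solves the fractional problem there. A proximity bound and a second binary search then give the integer optimum. The relative error needs a different algorithm, with two further searches.

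In this paper we give a proof with the following features:

- one loop and one counting argument handle both errors and the general flow polytope;
- the loop works directly with the integer capacities;
- the count needs no convexity, no slopes and no proximity bound for the optimum;
- the running time is strongly polynomial for the relative error too, when the quotas are positive.

The only outside result we use is that a maximum flow, integral when the capacities are, can be computed in strongly polynomial time [2].

The loop itself is a known scheme. It appears in the relaxation methods of Klein, Luss and Rothblum [6], and for linear capacities it is Newton's method as analyzed by Radzik [11]. From Radzik's analysis we borrow the observation, in the spirit of Tardos [16], that an arc with large residual capacity lies in no later violated cut. Our contribution is Lemma 3, which bounds the number of rounds for arbitrary nondecreasing capacities. We have not found it in the literature.

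In Sec. 2 we define the problems, and in Sec. 3 we put them into one flow model. Sec. 4 gives the algorithm and completes the proof. In Sec. 5 we compare it with earlier methods and show how to recover the smaller numbers of maximum flow calls obtained in [14]. We do not revisit the tie-breaking rule or the axiomatic discussion of [14].

## 2 Apportionments and their errors

Let $M$ be the set of regions and $N$ the set of parties. Region $i$ has $r_i$ seats, party $j$ has $p_j$ seats, and $\sum_i r_i=\sum_j p_j=H$. Let $E\subseteq M\times N$ consist of the pairs with a positive vote. An *apportionment* is a nonnegative integer matrix $x$ that vanishes outside $E$ and has row sums $r_i$ and column sums $p_j$.

We are given rational quotas $q_{ij}\ge0$, $(i,j)\in E$, with sum $H$. Following [14], the *maximum absolute error* and the *maximum relative error* of $x$ are

$$
\max_{E}|x_{ij}-q_{ij}|
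\qquad\text{and}\qquad
\max\Big\{\max_{E}\frac{x_{ij}-q_{ij}}{q_{ij}}\ ,\ \max_{q_{ij}\ge1}\frac{q_{ij}-x_{ij}}{q_{ij}}\Big\}.
$$

The second requires $q_{ij}>0$ on $E$. Both are nonnegative, since $x$ and $q$ have the same sum.

In the *projection problem* we are given a directed graph with integer supplies, finite integer arc bounds $l\le \bar u$, and a rational vector $q$ on the arcs. We seek a feasible integer flow $x$ minimizing $\|x-q\|_\infty$.

Our elementary operations are rational arithmetic, comparison and rounding down. An algorithm is *strongly polynomial* if the number of operations is polynomial in the size of the graph and all numbers have encoding length polynomial in that of the input.

## 3 The flow model

Consider a directed graph with node set $V$, with $m\ge1$ arcs, and with integer supplies $b_v$ summing to zero. Each arc gives two *darts*: the arc $a$ itself and its reverse $\bar a$. For $S\subseteq V$ let $\delta(S)$ be the set of darts leaving $S$, so that $|\delta(S)|\le m$. We write $y(A)$ for $\sum_{a\in A}y_a$.

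A *pseudoflow* is an integer vector $x$ on the darts with $x_{\bar a}=-x_a$. Its *excess* at $v$ is $b_v-x(\delta(\{v\}))$. The excesses of the nodes in $S$ add up to $b(S)-x(\delta(S))$. A *flow* is a pseudoflow whose excesses are all zero.

Each dart has an integer $u_a$, a rational $d_a$ and a rational $w_a\ge0$. They define the nondecreasing capacity

$$
c_a(\tau):=\big\lfloor \min\{u_a\,,\ d_a+w_a\tau\}\big\rfloor .
$$

We study the problem

$$
\min\{\tau\ge0:\ \text{there is a flow } x\le c(\tau)\}. \tag{P}
$$

For apportionments take $V=M\cup N$, the arc set $E$, and the supplies $b_i=r_i$, $b_j=-p_j$. The problems of Sec. 2 are then the following cases of (P), where $q$ is the quota of the arc.

| | $(u,d,w)$ on the arc | $(u,d,w)$ on its reverse |
|---|---|---|
| absolute error | $(H,q,1)$ | $(0,-q,1)$ |
| relative error, $q\ge1$ | $(H,q,q)$ | $(0,-q,q)$ |
| relative error, $q<1$ | $(H,q,q)$ | $(0,0,0)$ |
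| projection | $(\bar u,q,1)$ | $(-l,-q,1)$ |

If a flow $x\le c$ exists, then clearly

$$
c_a+c_{\bar a}\ge0\quad\text{for all darts } a,\qquad\qquad c(\delta(S))\ge b(S)\quad\text{for all } S\subseteq V. \tag{1}
$$

We call $b(S)-c(\delta(S))$ the *violation* of $S$. The next lemma is the algorithmic form of Gale's theorem [4].

**Lemma 1.** *Let $c$ be an integer vector with $c_a+c_{\bar a}\ge0$ for all $a$. One maximum flow computation yields a pseudoflow $x\le c$ and a set $S$ of largest violation $h\ge0$ such that*

$$
|b(T)-x(\delta(T))|\le h\qquad\text{for all } T\subseteq V. \tag{2}
$$

*In particular, $x$ is a flow if $h=0$.*

**Proof.** Start with the pseudoflow $x$ that equals $c$ on the original arcs. It satisfies $x\le c$. Using the capacities $c-x$, send an integral maximum flow from the nodes of positive excess to those of negative excess, each node sending or receiving at most its absolute excess. Add this flow to $x$, and let $h$ be the sum of the remaining positive excesses. Since the excesses sum to zero, (2) holds. As $x\le c$, no violation exceeds $h$.

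Let $S$ be the set of nodes reachable from the nodes of positive excess along darts with $x_a<c_a$. By maximality, $S$ contains no node of negative excess. Since $x=c$ on $\delta(S)$, the violation of $S$ is $h$. ∎

## 4 An algorithm for the minimum error

Every condition in (1) has the form $c(A)\ge B$, for a set $A$ of darts and an integer $B$. Let RAISE$(A,B)$ replace the current $\tau$ by the least $\tau'\ge\tau$ at which this condition holds. It *fails* if there is no such value. We carry it out by the jump-and-step procedure familiar from divisor methods [8].

Call a positive $\tau$ *relevant*, as in [14], if some capacity increases at $\tau$. Such a value equals $(z-d_a)/w_a$ for a dart with $w_a>0$ and an integer $z$ with $d_a<z\le u_a$. A successful RAISE either leaves $\tau$ unchanged or returns a relevant value.

**Lemma 2.** *RAISE takes $O(m^2)$ operations.*

**Proof.** The function $g(\tau):=\sum_{a\in A}\min\{u_a,d_a+w_a\tau\}$ is continuous, nondecreasing and piecewise linear, with at most $|A|$ breakpoints. Moreover $g-|A|\le c(A)\le g$. Scan the breakpoints and move $\tau$ up to the first point where $g\ge B$. No solution has been skipped, and now $c(A)\ge B-|A|$.

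While $c(A)<B$, move to the next point where a capacity in $A$ increases. This is the least of the numbers $(c_a+1-d_a)/w_a$ over the darts $a\in A$ with $w_a>0$ and $c_a<u_a$. At most $|A|$ such steps are needed. If the point sought in either stage does not exist, RAISE fails. ∎

**Algorithm** –

0. Set $\tau:=0$. For each arc $a$, call RAISE$(\{a,\bar a\},0)$.
1. Compute $x$, $S$ and $h$ for the capacities $c(\tau)$ by Lemma 1. If $h=0$, return $\tau$ and $x$.
2. Call RAISE$(\delta(S),b(S))$ and go to Step 1.

If a call fails, the algorithm stops and declares (P) infeasible. Step 0 ensures that the hypothesis of Lemma 1 holds from then on. A *round* is an execution of Step 1 followed by a successful Step 2.

It remains to count the rounds. The idea is that a dart which will lie in a violated cut again cannot be far above the current pseudoflow. A satisfied cut made only of such darts cannot have one far below it either. Its darts therefore have little room left to grow.

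**Lemma 3.** *There are at most $14m^3$ rounds.*

**Proof.** Suppose that rounds $1,\dots,K$ take place. Let $c^k$, $S_k$ and $h_k$ be the data of Step 1 in round $k$. Put $D_k:=\delta(S_k)$, and let $c^{k+1}$ be the capacities at the end of the round. Then $c^1\le\dots\le c^{K+1}$, so the largest violations satisfy $h_1\ge\dots\ge h_K>0$. Also

$$
c^k(D_k)+h_k=b(S_k)\le c^{k+1}(D_k). \tag{3}
$$

Thus the darts of $D_k$ gain at least $h_k$ in total during round $k$.

Call round $k$ *final* if some dart of $D_k$ belongs to no $D_\ell$ with $k<\ell\le K$. There are at most $2m$ final rounds. Round $K$ is one of them, since $D_K\ne\emptyset$ by (3).

Consider a run $s,\dots,t-1$ of rounds that are not final, so that $t\le K$. Let $x$ be the pseudoflow of round $t$, and put $h:=h_t$ and $y^k:=c^k-x$. Note that $y^t\ge0$.

Fix a round $k$ of the run and a dart $a\in D_k$. The last round $\ell\le K$ with $a\in D_\ell$ is final, so $\ell\ge t$. By (3) and (2),

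$$
y^t_a\le y^t(D_\ell)\le y^\ell(D_\ell)<b(S_\ell)-x(D_\ell)\le h. \tag{4}
$$

On the other hand, again by (3) and (2),

$$
y^{k+1}(D_k)\ge b(S_k)-x(D_k)\ge-h .
$$

The sum on the left has at most $m$ terms. Each is less than $h$, by (4) and $y^{k+1}\le y^t$. Hence each is at least $-mh$. It follows that *every dart of $D_k$ gains less than $(m+1)h$ after round $k$ and before round $t$.*

At most $2m$ rounds of the run have a dart in their cut that is in no earlier cut of the run. In each of the other rounds, darts already seen in the run gain at least $h$ in total. All these gains together are at most $2m(m+1)h$. So the run has at most $2m+2m(m+1)=2m(m+2)$ rounds.

Every maximal run is followed by a final round. Therefore

$$
K\le 2m\,\big(2m(m+2)+1\big)\le14m^3 . \qquad ∎
$$

**Theorem 1.** *In strongly polynomial time, and with at most $14m^3+1$ maximum flow computations, the algorithm solves* (P) *or shows that it is infeasible. In particular, each of the following can be found in strongly polynomial time, or shown not to exist:*

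*(a) an apportionment of least maximum absolute error from given rational quotas;*

*(b) an apportionment of least maximum relative error from given rational quotas that are positive on $E$;*

*(c) an integer point nearest in $\ell_\infty$ to a given rational vector, in a flow polytope with integer supplies and finite integer bounds.*

**Proof.** Every feasible value of (P) satisfies all the conditions (1). So the current $\tau$ never exceeds a feasible value, and a call to RAISE can fail only if there is none. If the algorithm returns $\tau$ and $x$, then $x\le c(\tau)$ is a flow, and hence $\tau$ is optimal.

Lemmas 1–3 bound the number of operations. Between calls, $\tau$ is zero or relevant, so its encoding length is polynomial. Inside a call, the only other value of $\tau$ is the root of a linear equation whose coefficients are sums of input data. Thus all numbers have polynomial length. Statements (a)–(c) follow from the table in Sec. 3. ∎

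**Remark.** The same proof gives the projection onto the whole flow polytope. Drop the rounding in $c_a$ and allow rational pseudoflows. Then RAISE consists of its first stage only, and Lemmas 1 and 3 are unchanged.

## 5 Comparison with earlier methods

Theorem 1 contains the polynomiality results of [14] and strengthens the one for the relative error. Strong polynomiality for weighted integer minimax problems has been approached before through continuous relaxations and linear programming, by Punnen and Nair [10]. The argument above needs neither tool.

Frank and Murota [3] minimize the largest value of an integer flow by an integer version of Newton's method. Like [14], they rely on slopes being small integers, which is not so for the relative error. For quickest transshipments, the loop of Sec. 4 has been modified by longer jumps to obtain a strongly polynomial bound [13, 5]. The set functions there are not cut functions of the given network, and we make no claim about that problem. Parametric search [7] is another general tool for linear capacities, but it does not apply directly to rounded ones.

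The algorithm also supplies a certificate in the sense of [15]. If the optimum is positive, the last call that changed $\tau$ exhibits a single inequality (1) that fails for every smaller error.

The price of using monotonicity alone is a larger worst-case number of maximum flow calls than in [14]. Those numbers can be recovered briefly, although Theorem 1 does not depend on this. Part (a) below adapts the slope counting of [14, 3], and part (b) is essentially the bisection of [14].

**Proposition 1.** *Suppose that* (P) *is feasible.*

*(a) If all $w_a=1$, as for the absolute error and the projection, then $O(m)$ maximum flow computations suffice.*

*(b) For the relative error with positive quotas, $O(\log(2m\,r_{\max}\,q_{\max}/q_{\min}))$ maximum flow computations suffice.*

**Proof.** By (1) and Lemma 1, one maximum flow tests whether a given $\tau$ is feasible. Test $\tau=0$ first. If it is infeasible, the optimum $\tau^*$ is relevant. A half-open interval of length $1/\max_a w_a$ contains at most $2m$ relevant values. Once $\tau^*$ is confined to such an interval, a binary search over these values finds it.

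For (b), obtain the interval by bisecting $(0,\,1+r_{\max}/q_{\min}]$ down to length $1/q_{\max}$. The bound follows because $q_{\max}\le H\le m\,r_{\max}$.

For (a) it suffices to find $t^*:=\lceil\tau^*\rceil$. Let $t_0$ be the value left by Step 0, rounded up. For integers $t\ge t_0$, let $h(t)$ be the largest violation under $c(t)$. Each $c_a(t)=\min\{u_a,\lfloor d_a\rfloor+t\}$ is concave, with increments $0$ or $1$. So $h$ is convex, its drops $h(t)-h(t+1)$ are integers between $0$ and $m$, and its first zero is $t^*$. Starting from $t=t_0$, perform

$$
t:=t+\lceil h(t)/k\rceil\qquad\text{for } k=m,m-1,\dots,1 .
$$

Suppose that, before the step with index $k$, we have $t\le t^*$ and all drops from $t$ on are at most $k$. This is true for $k=m$. Then the new value $t'$ is at most $t^*$. If $h(t')=0$, all later drops are zero. Otherwise $h(t)-h(t')<k(t'-t)$, so some drop between $t$ and $t'$ is at most $k-1$. By convexity, so are all later ones. After the step with $k=1$, the function $h$ is therefore constant from $t$ on, and $t=t^*$. ∎

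## References

[1] M.L. Balinski, G. Demange, "An axiomatic approach to proportionality between matrices", *Mathematics of Operations Research*, **14**, 700-719, 1989.

[2] J. Edmonds, R.M. Karp, "Theoretical improvements in algorithmic efficiency for network flow problems", *Journal of the ACM*, **19**, 248-264, 1972.

[3] A. Frank, K. Murota, "Fair integral network flows", arXiv:1907.02673.

[4] D. Gale, "A theorem on flows in networks", *Pacific Journal of Mathematics*, **7**, 1073-1082, 1957.

[5] N. Kamiyama, "A simple discrete Newton method for the quickest transshipment problem", arXiv:2611.07369, 2026.

[6] R.S. Klein, H. Luss, U.G. Rothblum, "Relaxation-based algorithms for minimax optimization problems with resource allocation applications", *Mathematical Programming*, **64**, 337-363, 1994.

[7] N. Megiddo, "Combinatorial optimization with rational objective functions", *Mathematics of Operations Research*, **4**, 414-424, 1979.

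[8] F. Pukelsheim, *Proportional Representation: Apportionment Methods and Their Applications*, Springer, 2014.

[9] F. Pukelsheim, F. Ricca, B. Simeone, A. Scozzari, P. Serafini, "Network flow methods for electoral systems", *Networks*, **59**, 73-88, 2012.

[10] A.P. Punnen, K.P.K. Nair, "Polynomial algorithms for a class of discrete minmax linear programming problems", *Journal of the Operational Research Society*, **46**, 499-506, 1995.

[11] T. Radzik, "Parametric flows, weighted means of cuts, and fractional combinatorial optimization", in: P.M. Pardalos (ed), *Complexity in Numerical Optimization*, World Scientific, 1993.

[12] F. Ricca, A. Scozzari, P. Serafini, B. Simeone, "Error minimization methods in biproportional apportionment", *TOP*, **20**, 547-577, 2012.

[13] M. Schlöter, M. Skutella, K.V. Tran, "A faster algorithm for quickest transshipments via an extended discrete Newton method", in: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 90-102, 2022.

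[14] P. Serafini, B. Simeone, "Parametric maximum flow methods for minimax approximation of target quotas in biproportional apportionment", *Networks*, **59**, 191-208, 2012.

[15] P. Serafini, B. Simeone, "Certificates of optimality: the third way to biproportional apportionment", *Social Choice and Welfare*, **38**, 247-268, 2012.

[16] É. Tardos, "A strongly polynomial minimum cost circulation algorithm", *Combinatorica*, **5**, 247-255, 1985.
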